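# Noise below the elbow: exact sparsity and selection consistency of regularized k-means clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variable selection in k-means clustering rests on the premise that the population centers vanish on noise variables. This article determines when the premise holds, within a factor of two, for every square-integrable signal distribution. Let $D_j$ be the optimal $j$-means cost of the signal variables, and let $\Delta_K=\min_{j<K}(D_j-D_K)/(K-j)$. Any number of centered noise variables, independent of the signal and with covariance at most $\sigma^2I$, receive exactly zero centers if $2\sigma^2<\Delta_K$. For every signal distribution, this fails for some such noise once $\sigma^2>\Delta_K$. The key idea is that optimality itself forces a margin inequality. Under a sample version of the condition, and for penalties in an explicit range, group lasso k-means coincides with high probability with the fit computed from the signal variables alone. No uniqueness, density, Hessian or margin assumption is made. For fixed $K$, bounded noise and $s$ signal variables out of $p$, the required penalty has order $\sqrt{(s+\log p)/n}$, which cannot be improved. Noise is also excluded from every local solution that passes a sorting check, and from fits that choose a bounded number of clusters by a sufficient charge per cluster.

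**AMS 2000 subject classifications:** Primary 62H30.

**Keywords and phrases:** K-means, diverging dimension, elbow curve, group lasso, oracle property, variable selection.

## 1. Introduction

K-means clustering represents a distribution by $K$ centers. In high dimension most variables may carry no information about the clusters, and one would like the fitted centers to leave them out. Sun, Wang and Fang [16] proposed a group lasso penalty on the centers for this purpose. They call a variable uninformative when the population centers vanish on it, and they give conditions under which each such variable is eliminated with probability tending to one. Following Pollard [13, 14], the conditions include a unique optimum, a continuous density and a positive definite Hessian. The dimension grows more slowly than $n^{1/3}$, and $K$ is given. Consistency when $K$ and the penalty are tuned together is left open there.

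Later theory has improved the dimension considerably. Levrard [10] proves oracle inequalities for the same type of estimator with logarithmic dependence on the dimension. His results on fast rates and support recovery assume bounded variables and the margin condition of [9], which requires little mass near the cluster boundaries and implies that there are finitely many optima. Consistency results for other sparse versions of k-means appear in [2, 3, 6, 15].

A more basic question comes before all of these results: does a noise variable have zero population centers at all? Independence from the signal does not ensure this, since the optimal boundaries may tilt toward the noise. Principal subspace theorems locate the centers for elliptical distributions [17] and for mixtures of spherical distributions [11]. We know of no answer for a general distribution, which is the setting where k-means is preferred to a likelihood.

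In this article, we answer the question in terms of one slope $\Delta_K$ of the elbow curve of the signal. For every square-integrable signal, the largest variance of independent noise that k-means is certain to ignore lies between $\Delta_K/2$ and $\Delta_K$. The number of noise variables plays no role. The key idea is that an optimal clustering cannot have much mass near a boundary, because that mass could be moved across and the two centers translated. The resulting margin inequality is too weak to make the optimum unique, but it is strong enough to exclude noise.

The argument also works on a sample. Under an empirical elbow condition and for a suitable range of penalties, the regularized fit equals the fit of an oracle that knows the signal variables. The margin inequality can be checked by sorting, so a guarantee is also available for local solutions with data-driven tuning parameters. Throughout, noise has conditional mean zero given the signal and satisfies Assumption (N) below. Variables correlated with the signal count as signal, and in this respect the setting of [10] is more general.

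The article is organized as follows. Section 2 introduces the elbow curve and the noise model. Section 3 presents the margin inequality and an algorithm that enforces it. Section 4 discusses tuning. The main results are in section 5, followed by a discussion in section 6. Proofs are given in the Appendix.

## 2. K-means clustering and the elbow curve

Let $X=(Y,Z)$ have distribution $P$ with a finite second moment. Here $Y\in\mathbb R^s$ is the signal, $Z\in\mathbb R^q$ is the noise, and $p=s+q$. A center matrix $C$ has $N(C)$ rows $C_k=(c_k,v_k)$, split in the same way, and columns $C_{(j)}$. We write $C=(c,v)$. Variable $j$ is *selected* if $C_{(j)}\ne0$. The k-means cost is
$$W(C,P)=E\min_k\|X-C_k\|^2 .$$
Its minimum over a given number of centers is attained [4].

Let $D_j$ be the minimal cost of $Y$ with $j$ centers. The sequence $(D_j)$ is the elbow curve of the signal. For $K\ge2$, define
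$$\Delta_K=\min_{1\le j<K}\frac{D_j-D_K}{K-j}. \tag{1}$$
When the curve is convex, $\Delta_K=D_{K-1}-D_K$. For $K$ equal point masses at mutual distance $B$, $\Delta_K=B^2/(2K)$.

Fix $\sigma>0$ and a random vector $R\in\mathbb R^q$ with $ER=0$ and $\operatorname{Cov}(R)\preceq\sigma^2I$. A distribution $\mu$ is *dominated by $R$* if $\int f\,d\mu\le Ef(R)$ for every convex $f$. In particular, $\mu$ has mean zero.

**Assumption (N).** The conditional distribution of $Z$ given $Y$ is almost surely dominated by $R$.

Three cases are of particular interest.

- $Z$ is centered and independent of $Y$, with $\operatorname{Cov}(Z)\preceq\sigma^2I$. Take $R$ to be a copy of $Z$. The noise variables may be heavy-tailed and mutually dependent.
- Given $Y$, $Z$ is $N(0,\Sigma(Y))$ with $\Sigma(Y)\preceq\sigma^2I$. Take $R\sim N(0,\sigma^2I)$.
- $|Z_j|\le\sigma$ and $E(Z_j\mid Y,Z_1,\dots,Z_{j-1})=0$ for all $j$. Replacing one coordinate at a time, starting from the last, shows that $R$ can be taken uniform on $\{-\sigma,\sigma\}^q$.

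For finite samples, the signal need not be random.

**Assumption (S).** The points $y_1,\dots,y_n\in\mathbb R^s$ are fixed. The vectors $Z_1,\dots,Z_n\in\mathbb R^q$ are independent, with distributions $\mu_1,\dots,\mu_n$ dominated by $R$. The data are $X_i=(y_i,Z_i-\bar Z)$, with empirical measure $P_n$.

An i.i.d. sample satisfying (N), centered at its sample mean as in [16], satisfies (S) conditionally on its signal part.

## 3. Regularized k-means clustering and its margin

Given weights $\lambda_j\ge0$, regularized k-means clustering solves
$$\min_{N(C)=K}\ W(C,P_n)+J(C),\qquad J(C)=\sum_{j=1}^p\lambda_j\|C_{(j)}\|. \tag{2}$$
The following definitions apply to both $P$ and $P_n$. For a cluster label $L$, let
$$H(C,L)=E\|X-C_L\|^2+J(C),\qquad \pi_k=\Pr(L=k).$$
The pair $(C,L)$ is *stationary* if every $\pi_k$ is positive, $C_L$ is a nearest center to $X$, and $C$ minimizes $H(\cdot,L)$. These pairs are the fixed points of the alternating algorithm in [16].

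On $\{L=l\}$, the cost of moving a point to cluster $k$ is $g_{lk}=\|X-C_k\|^2-\|X-C_l\|^2\ge0$. Define
$$\kappa=\min_{k\ne l}\ \inf_{A\subset\{L=l\},\ \Pr(A)>0}\frac{\pi_k\pi_l\,E(g_{lk}\mathbf 1_A)}{\Pr(A)^2},\qquad
\omega=\min_{k\ne l}\frac{\pi_k\pi_l}{\pi_k+\pi_l}\|C_k-C_l\|^2, \tag{3}$$
with $\kappa=\omega=\infty$ for a single cluster. We call $\kappa$ the *margin index*. It is large when little mass lies near the boundaries. The quantity $\omega$ is the smallest of Ward's merging costs [20].

On a sample, $\kappa$ is found by sorting. Let $n_k$ be the cluster sizes, and let $g_{lk}^{(1)}\le g_{lk}^{(2)}\le\cdots$ be the values of $g_{lk}$ in cluster $l$. Then
$$\kappa=\min_{k\ne l}\ \min_{1\le r\le n_l}\ \frac{n_kn_l}{nr^2}\sum_{i=1}^r g_{lk}^{(i)}. \tag{4}$$

**Lemma 3.1.** *Let $(C,L)$ be stationary, with at least two clusters.*

*(a) If the ratio defining $\kappa$ is less than $\omega-J(C)/2$ for some $k,l,A$, then moving $A$ to cluster $k$ and translating $C_k$ and $C_l$ by a suitable common vector strictly decreases $H$.*

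*(b) Some two clusters can be merged with an increase in $H$ of at most $\omega+J(C)$.*

For a single point, a move of this kind is the basis of Hartigan's method [5], whose local optima are known to leave a gap between clusters [18]. It is also classical that optimal boundaries have mass zero [4]. Lemma 3.1 controls sets of every size, and it leads to the following algorithm.

**Algorithm 1** (Regularized k-means clustering with block moves).

*Step 1.* Start from any partition.

*Step 2.* Repeat the following.

(a) Delete empty clusters, and minimize $H$ over the centers.

(b) If some observations are strictly closer to another center, reassign them and return to (a).

(c) If $\kappa<\omega-J(C)/2$, move the block attaining (4) and return to (a). Otherwise stop.

Every round lowers $H$ and there are finitely many partitions, so the algorithm stops. Its output is stationary and has $\kappa\ge\omega-J(C)/2$. Stationarity alone is a weak requirement in high dimension; see [8].

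## 4. Selection of tuning parameters

The size of the penalty is governed by
$$r_m=\Big(\frac{m\log(es/m)}{n}\,E\|R\|_\infty^2\Big)^{1/2}+E\|\bar R\|_\infty,\qquad 1\le m\le s, \tag{5}$$
where $\bar R$ is the mean of $n$ independent copies of $R$. The parameter $m$ bounds the number of selected signal variables, so $m=s$ imposes no restriction. Standard maximal inequalities [1] give
$$r_s=O\Big(b\sqrt{\frac{s+\log p}{n}}\Big)\quad\text{or}\quad r_s=O\Big(b\sqrt{\frac{s\log p}{n}}\Big),$$
according as the coordinates of $R$ are bounded by $b$ or sub-Gaussian with parameter $b$.

To select the number of clusters together with the variables, we charge $\tau>0$ for each cluster, as in the DP-means criterion [7]. With $K$ now an upper bound, the criterion is
$$\min_{1\le N(C)\le K}\ F(C),\qquad F(C)=W(C,P_n)+J(C)+\tau N(C). \tag{6}$$

A minimizer of (6) has no empty cluster, and is stationary for any nearest-center assignment. If it has at least two clusters, Lemma 3.1(b) gives $\omega+J(C)\ge\tau$. Lemma 3.1(a) then gives
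$$\kappa\ge\tau-\tfrac32J(C). \tag{7}$$
The same holds with $P$ in place of $P_n$. Thus the charge per cluster enforces a margin for every distribution.

## 5. Exact sparsity and consistency of regularized k-means clustering

We begin with the unpenalized population problem.

**Theorem 1.** *Let $Y$ have any distribution with a finite second moment, and let $K\ge2$.*

*(a) Under (N), if $2\sigma^2<\Delta_K$, then the optimal $K$-means centers of $(Y,Z)$ are exactly the matrices $(c,0)$ with $c$ optimal for $Y$.*

*(b) The condition $\sigma^2<\Delta_K$ suffices in (a) if $Z$ is conditionally Gaussian given $Y$, or if $K=2$ and $Z$ is independent of $Y$.*

*(c) If $\sigma^2>\Delta_K$, there is a vector $Z$ of at most $K-1$ bounded, centered i.i.d. variables of variance $\sigma^2$, independent of $Y$, for which every optimal $K$-means solution has $v\ne0$.*

Parts (a) and (c) refer to the same $Y$. They therefore determine the noise tolerance of each signal distribution within a factor of two, and with (b) they determine it exactly for $K=2$ and independent noise. Only the largest eigenvalue of the noise covariance matters. The total noise variance may exceed that of the signal by any factor.

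The next result concerns samples and makes no use of global optimality. Below, $A_K$ denotes a constant depending only on $K$, whose value may change between occurrences.

**Theorem 2.** *Assume (S), and fix $K$ and $1\le m\le s$. There is a random variable $\Lambda_m\ge0$, with $E\Lambda_m\le A_Kr_m$, for which the following holds simultaneously over all weights with $\min_{j>s}\lambda_j>\Lambda_m$. Every stationary pair that has at most $K$ clusters, selects at most $m$ signal variables and satisfies*
$$\kappa\ge2\sigma^2$$
*selects no noise variable. If $\|R\|_\infty\le b$, then with probability at least $1-\delta$,*
$$\Lambda_m\le A_K\,b\,\sqrt{\frac{m\log(es/m)+\log(2q/\delta)}{n}}.$$

In particular, the guarantee holds for all weights at least $\lambda$, except on an event of probability at most $A_Kr_m/\lambda$. Within this range, the weights, the number of clusters and the starting point may depend on the data in any way. This includes the adaptive weights and stability-based tuning of [16].

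The constant 2 is sharp for the underlying population inequality, (11) below. Splitting a variable uniform on $\{-\sigma,\sigma\}$ into its two values gives an unpenalized stationary pair that uses the noise and has $\kappa=2\sigma^2$.

For global minimizers the margin need not be checked. The *oracle problem* is (2) or (6) computed from $y_1,\dots,y_n$ alone. Let $\widehat D_j$ and $\widehat\Delta_K$ be the elbow curve of these points and its slope (1).

**Theorem 3.** *Assume (S), and let $\lambda_j=\lambda$ for all $j$. In each part below, let $c^0$ solve the corresponding oracle problem with $J$ omitted, and put $\varepsilon=\lambda\sum_{j\le s}\|c^0_{(j)}\|$. The following hold on the event $\{\lambda>\Lambda_s\}$, which has probability at least $1-A_Kr_s/\lambda$.*

*(a) If $\tau>2\sigma^2+3\varepsilon$, the minimizers of (6) are exactly the matrices $(c,0)$ with $c$ an oracle minimizer.*

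*(b) If $K\ge2$ and $\widehat\Delta_K>2\sigma^2+4\varepsilon$, the same is true for (2).*

Theorem 3 is an equality of solution sets. The signal may be discrete or heavy-tailed, and it may have many optimal clusterings. Its asymptotic form is as follows.

**Corollary 1.** *Let the data be a centered i.i.d. sample satisfying (N). Suppose that $K$, $\sigma$ and the distribution of $Y$ are fixed, with $EY=0$ and $E\|Y\|^2<\infty$. Suppose that the coordinates of $R$ are sub-Gaussian with a fixed parameter, and that $\lambda_j=\lambda$ with $\lambda\to0$ and $n\lambda^2/\log p\to\infty$. Consider either (2) with $\Delta_K>2\sigma^2$, or (6) with any fixed $\tau>2\sigma^2$.*

*Then, with probability tending to one, no minimizer selects any noise variable. Moreover, the signal parts of the minimizers converge in probability to the set of population minimizers for $Y$ of the same criterion with $J$ omitted.*

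Hence every signal variable that is used by all population minimizers is retained with probability tending to one. For (6), the number of clusters converges to the set of minimizers of $D_j+\tau j$ over $j\le K$. A suitable $\lambda$ exists whenever $\log p=o(n)$. In the case of (6), nothing is required of the centered signal beyond a second moment.

Finally, both terms in the rate $\sqrt{(s+\log p)/n}$ are necessary. Note that $s+\log q$ and $s+\log p$ have the same order.

**Theorem 4.** *There are absolute constants $a,A>0$ with the following property. Let $K=2$, let $2s$ divide $n$, let $\log q\le n$, and let the $Z_{ij}$ be independent uniform signs. There are $y_1,\dots,y_n$ such that, for every $0<\lambda\le a\sqrt{(s+\log q)/n}$, the condition $\widehat\Delta_2>2+4\varepsilon$ holds, and yet every minimizer of (2) selects a noise variable with probability at least $1-A/(s+\log q)$.*

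## 6. Discussion

This article shows that one slope of the elbow curve determines, within a factor of two, how much independent noise k-means is certain to ignore. Below that level, and with a suitable penalty, selection consistency needs none of the usual regularity conditions on the optimum.

Several questions remain. We do not know whether the factor 2 in Theorem 1(a) can be removed for general noise when $K\ge3$. Theorem 2 protects fits tuned by stability against false selections, but it does not show that stability finds a particular number of clusters. Algorithm 1 need not reach a global minimizer, and no polynomial bound on its number of rounds is claimed. Applying the results requires upper bounds on the variance and tails of the noise, and the constants $A_K$ have not been optimized.

## Appendix

**Proof of Lemma 3.1.** For every selected variable $j$, stationarity gives
$$2E\{(X_j-C_{kj})\mathbf 1(L=k)\}=\lambda_jC_{kj}/\|C_{(j)}\|, \tag{8}$$
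where $X_j$ is the $j$-th coordinate. Let $\eta$ be a perturbation of $C$ supported on the selected variables. For $x\ne0$,
$$\|x+d\|\le\|x\|+\frac{\langle x,d\rangle+\|d\|^2/2}{\|x\|}.$$
The linear terms in $\eta$ cancel by (8), so
$$H(C+\eta,L)-H(C,L)\le\sum_k\pi_k\|\eta_k\|^2+\sum_{j:\,C_{(j)}\ne0}\frac{\lambda_j\|\eta_{(j)}\|^2}{2\|C_{(j)}\|}. \tag{9}$$
Write $e=C_k-C_l$, $B=\|e\|$ and $J=J(C)$. Note that $e_j^2\le2\|C_{(j)}\|^2$.

(a) The hypothesis forces $B>0$. Take $\eta_k=\eta_l=-te$, with all other rows zero. The right side of (9) is at most $t^2\{(\pi_k+\pi_l)B^2+2J\}$. After this translation, moving a point from cluster $l$ to cluster $k$ costs $g_{lk}-2tB^2$. With $\alpha=\Pr(A)$, the total change in $H$ is at most
$$E(g_{lk}\mathbf 1_A)-2t\alpha B^2+t^2\{(\pi_k+\pi_l)B^2+2J\}.$$
Its minimum over $t$ is $E(g_{lk}\mathbf 1_A)-\alpha^2B^4/\{(\pi_k+\pi_l)B^2+2J\}$. This is negative, because
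$$\frac{\pi_k\pi_lB^4}{(\pi_k+\pi_l)B^2+2J}\ge\frac{\pi_k\pi_lB^2}{\pi_k+\pi_l}-\frac{2J\pi_k\pi_l}{(\pi_k+\pi_l)^2}\ge\omega-\frac J2 .$$

(b) Choose $k,l$ attaining $\omega$. Take $\eta_k=-\pi_le/(\pi_k+\pi_l)$ and $\eta_l=\pi_ke/(\pi_k+\pi_l)$, so that the two centers coincide. Since $\|\eta_{(j)}\|^2\le e_j^2$, the right side of (9) is at most $\omega+J$. Deleting the duplicate center cannot increase the penalty. □

For a vector $u=(u_k)$ of affine functions on $\mathbb R^s$, define
$$\Phi_P(u,v)=E\max_k\{u_k(Y)+\langle Z,v_k\rangle\}.$$
To $C=(c,v)$ we associate $u_k(y)=\langle y,c_k\rangle-\|C_k\|^2/2$, so that
$$W(C,P)=E\|X\|^2-2\Phi_P(u,v).$$
For a vector $t$ of constants, $u+t$ has components $u_k+t_k$. We write $vR$ for the vector $(\langle v_k,R\rangle)_k$, and $E_R$ for expectation over $R$ alone. Under (N), for all $u$ and $v$,
$$\Phi_P(u,2v)\le E_R\,\Phi_P(u+2vR,0)\le E_R\,\Phi_P(u+2vR,v). \tag{10}$$
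The first inequality is (N), applied conditionally on $Y$. The second is Jensen's inequality together with $E(Z\mid Y)=0$.

**Lemma A.1.** *For any distribution $P$, any stationary pair with $\kappa>0$ and associated $(u,v)$, and any $t$,*
$$\Phi_P(u+t,v)\le\Phi_P(u,v)+\sum_k\pi_kt_k+\frac1{2\kappa}\sum_k\pi_kt_k^2 .$$

*Proof.* Let $L'$ be the first index maximizing $u_k(Y)+t_k+\langle Z,v_k\rangle$. Let $A_{lk}=\{L=l,L'=k\}$ have probability $\alpha_{lk}$. By (3),
$$\begin{aligned}
\Phi_P(u+t,v)-\Phi_P(u,v)-\sum_k\pi_kt_k
&=\sum_{k\ne l}\Big\{\alpha_{lk}(t_k-t_l)-\tfrac12E(g_{lk}\mathbf 1_{A_{lk}})\Big\}\\
&\le\sum_{k\ne l}\Big\{\alpha_{lk}(t_k-t_l)-\frac{\kappa\alpha_{lk}^2}{2\pi_k\pi_l}\Big\}\\
&\le\frac1{2\kappa}\sum_{k\ne l}\pi_k\pi_l(t_k-t_l)_+^2 .
\end{aligned}$$
The last sum equals $\sum_k\pi_kt_k^2-(\sum_k\pi_kt_k)^2$. □

**Proof of Theorem 1.** (a) First consider any stationary pair with $J=0$ and $\kappa>0$. Put $S=\sum_k\pi_k\|v_k\|^2$. The centers are the cluster means, so $E\langle Z,v_L\rangle=S$. Evaluating the maximum in $\Phi_P(u,2v)$ at the index $L$, and then using (10) and Lemma A.1, gives
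$$\Phi_P(u,v)+S\le\Phi_P(u,2v)\le E_R\,\Phi_P(u+2vR,v)\le\Phi_P(u,v)+\frac{2\sigma^2}{\kappa}S. \tag{11}$$
Hence $v=0$ whenever $\kappa>2\sigma^2$.

Next let $\tau>2\sigma^2$. By (7), every minimizer of $W(C,P)+\tau N(C)$ over $N(C)\le K$ has $\kappa\ge\tau$, and therefore $v=0$. When $v=0$, the cost is that of $c$ for $Y$ plus $E\|Z\|^2$. Consequently, for all $C$ with $N(C)\le K$,
$$W(C,P)+\tau N(C)\ge E\|Z\|^2+\min_{j\le K}(D_j+\tau j). \tag{12}$$
Equality is attained, and it is attained only with $v=0$.

Finally choose $2\sigma^2<\tau<\Delta_K$. The minimum in (12) is then at $j=K$, and $(c,0)$ gives equality for any optimal $c$ with $K$ rows. Every optimal $K$-means solution for $P$ must therefore give equality too. This proves (a).

(b) In the Gaussian case, (N) implies that the conditional mean is zero and the conditional covariance is at most $\sigma^2I$. Let $G\sim N(0,\sigma^2I)$ be independent of $X$, and let $t>1$. Given $Y$, the vector $Z+\sqrt{t^2-1}\,G$ is distributed as $tZ$ plus an independent centered Gaussian vector. Thus (11) can be replaced by
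$$(t-1)S\le\Phi_P(u,tv)-\Phi_P(u,v)\le E_G\,\Phi_P\big(u+\sqrt{t^2-1}\,vG,\,v\big)-\Phi_P(u,v)\le\frac{(t^2-1)\sigma^2}{2\kappa}S .$$
Dividing by $t-1$ and letting $t\downarrow1$ gives $S\le\sigma^2S/\kappa$. The rest of (a) applies with $\sigma^2$ in place of $2\sigma^2$.

For $K=2$ we use the variance decomposition familiar from the tensorization of maximal correlation [21]. Let $h(Y,Z)$ be the indicator of an optimal cluster, standardized to mean zero and variance one. The between-cluster variance is $\|E(hY)\|^2+\|E(hZ)\|^2$, and by optimality it is at least $\Delta_2$. Put $\chi=\operatorname{Var}\{E(h\mid Z)\}$.

For each $z$, the function $h(\cdot,z)$ takes at most two values, so
$$\|\operatorname{Cov}(h(Y,z),Y)\|^2\le\Delta_2\operatorname{Var}\{h(Y,z)\}.$$
Independence and Jensen's inequality give $\|E(hY)\|^2\le\Delta_2(1-\chi)$. The Cauchy–Schwarz inequality gives $\|E(hZ)\|^2\le\sigma^2\chi$. Since $\sigma^2<\Delta_2$, we must have $\chi=0$. Then $E(hZ)=0$, and so $v_1=v_2=EZ=0$.

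(c) Choose $j<K$ such that $D_j<D_K+r\sigma^2$, where $r=K-j$. Let $B_1,\dots,B_r$ be independent Bernoulli variables with mean $\alpha$, independent of $Y$. Let $Z$ have coordinates $\sigma(B_t-\alpha)/\sqrt{\alpha(1-\alpha)}$. Write $z^0$ for the value of $Z$ when every $B_t$ is zero, and $z^t$ for its value when only $B_t$ is one.

Use the $j$ centers $(c_k,z^0)$, with $c$ optimal for $Y$, and the $r$ centers $(EY,z^t)$. Separating the cases of no, one, and several nonzero $B_t$ bounds the cost by
$$D_j+r\alpha D_1+r^2\alpha^2\,\frac{r\sigma^2}{\alpha(1-\alpha)}=D_j+O(\alpha).$$
Every solution with $v=0$ costs at least $D_K+r\sigma^2$, which is larger for small $\alpha$. □

Under (S), let $\widetilde P=n^{-1}\sum_i\delta_{y_i}\otimes\mu_i$. This distribution satisfies (N). Put
$$|v|=\max_k\|v_k\|_1\le\sum_j\|v_{(j)}\|.$$
Let $\mathcal U_m$ consist of the $K$-tuples of affine functions that depend on a common set of at most $m$ coordinates, and define
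$$\xi_m=\sup_{u\in\mathcal U_m,\ v\ne0}\frac{|\Phi_{P_n}(u,v)-\Phi_{\widetilde P}(u,v)|}{|v|}. \tag{13}$$
Repeating a row shows that (13) also covers fewer than $K$ centers.

**Lemma A.2.** *Under (S), $E\xi_m\le A_Kr_m$.*

*Proof.* By homogeneity it suffices to bound the numerator over $|v|\le1$. By continuity, the supremum can be taken over a countable set. Replacing $Z_i-\bar Z$ by $Z_i$ changes the numerator by at most $\|\bar Z\|_\infty$. Put $M_i=\|Z_i\|_\infty$ and
$$f_i(u,v)=\max_k\{u_k(y_i)+\langle Z_i,v_k\rangle\}-\max_ku_k(y_i).$$
The class contains the zero function, so symmetrization with independent signs $\epsilon_i$ gives
$$E\xi_m\le E\|\bar Z\|_\infty+\frac4n\,E\sup_{u,v}\sum_i\epsilon_if_i(u,v).$$
Since $|\langle Z_i,v_k\rangle|\le M_i$, we have $f_i=\max_k\{w_{ik}+\langle Z_i,v_k\rangle\}$, where
$$w_{ik}=\max\big\{-2M_i,\ \min_l\,(u_k-u_l)(y_i)\big\}\in[-2M_i,0].$$

We use Maurer's vector contraction inequality [12]. It states that, for an $\ell$-Lipschitz function $h$ on Euclidean space and vectors $\phi_i(\theta)$,
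$$E\sup_\theta\sum_i\epsilon_ih(\phi_i(\theta))\le\sqrt2\,\ell\,E\sup_\theta\sum_{i,k}\epsilon_{ik}\phi_{ik}(\theta).$$
The map $(w,x)\mapsto\max_k(w_k+x_k)$ is $\sqrt2$-Lipschitz. Applying the inequality conditionally on the $Z_i$ gives
$$E\sup_{u,v}\sum_i\epsilon_if_i\le2\sum_kE\sup_u\sum_i\epsilon_iw_{ik}+2K\,E\Big\|\sum_i\epsilon_iZ_i\Big\|_\infty. \tag{14}$$

Let $d=m\log(es/m)$. By Sauer's lemma, the subgraphs of affine functions of $m$ coordinates pick out at most $\binom sm\{eT/(m+1)\}^{m+1}$ subsets of $T>m$ points. They therefore have VC dimension $O(d)$. Truncation to $[-2M_i,0]$ preserves this bound.

A VC-subgraph class of dimension $V\ge1$ has $L_2$ covering numbers at most $(A/x)^{AV}$ at $x\in(0,1)$ times the norm of its envelope, where $A$ is absolute [19, Theorem 2.6.7]. Each function $i\mapsto w_{ik}$ is a minimum of $K$ truncated functions. The logarithm of the corresponding covering number is thus at most $A_Kd\log(A_K/x)$. Dudley's entropy bound now shows that the first term on the right of (14) is at most $A_K\,E(d\sum_iM_i^2)^{1/2}$.

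Domination gives $EM_i^2\le E\|R\|_\infty^2$. Applied to one summand at a time, it also gives $E\|\bar Z\|_\infty\le E\|\bar R\|_\infty$. Finally, $E\|\sum_i\epsilon_iZ_i\|_\infty\le2nE\|\bar Z\|_\infty$, because the $Z_i$ are independent and centered. These bounds prove the lemma. □

**Proof of Theorem 2.** Put $\Lambda_m=6\xi_m$. Consider a stationary pair as in the theorem, with associated $(u,v)$, and let $S=\sum_k\pi_k\|v_k\|^2$. Multiplying (8) by $C_{kj}$ and summing over $k$ and the selected noise variables gives
$$\widehat S:=\frac1n\sum_i\langle Z_i-\bar Z,v_{L_i}\rangle=S+\frac12\sum_{j>s}\lambda_j\|C_{(j)}\|.$$
The class $\mathcal U_m$ is closed under adding constants. Hence (13), then (10) for $\widetilde P$, then (13) again, and finally Lemma A.1 for $P_n$ give
$$\begin{aligned}
\Phi_{P_n}(u,v)+\widehat S\le\Phi_{P_n}(u,2v)
&\le\Phi_{\widetilde P}(u,2v)+2\xi_m|v|\\
&\le E_R\,\Phi_{\widetilde P}(u+2vR,v)+2\xi_m|v|\\
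&\le E_R\,\Phi_{P_n}(u+2vR,v)+3\xi_m|v|\\
&\le\Phi_{P_n}(u,v)+\frac{2\sigma^2}{\kappa}S+3\xi_m|v|.
\end{aligned}$$
These inequalities hold for each realization of the data, so the dependence of $(u,v)$ on the data is immaterial. It follows that
$$\Big(1-\frac{2\sigma^2}\kappa\Big)S+\frac12\sum_{j>s}(\lambda_j-\Lambda_m)\|C_{(j)}\|\le0 .$$
Under the hypotheses this forces $v=0$.

The bound on $E\Lambda_m$ is Lemma A.2. If $\|R\|_\infty\le b$, then $\|Z_i\|_\infty\le b$ by domination. Changing one $Z_i$ then changes $\xi_m$ by at most $4b/n$, and the bounded differences inequality [1] gives the last assertion. □

**Proof of Theorem 3.** Put
$$T=\frac1n\sum_i\|Z_i-\bar Z\|^2,\qquad G(t)=\min_{j\le K}(\widehat D_j+tj).$$
On $\{\lambda>6\xi_s\}$ we have $2\xi_s|v|\le J(C)/3$. Use the identity $W=E\|X\|^2-2\Phi$ for both $P_n$ and $\widetilde P$, and apply (12) to $\widetilde P$. For every $t>2\sigma^2$ and every $C$ with $N(C)\le K$, this gives
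$$W(C,P_n)+J(C)+tN(C)\ge T+G(t)+\tfrac23J(C). \tag{15}$$

(a) We have $F((c^0,0))=T+G(\tau)+\varepsilon$. By (15) with $t=\tau$, every minimizer $\widehat C$ of $F$ has $J(\widehat C)\le3\varepsilon/2$. Then (7) gives $\kappa\ge\tau-9\varepsilon/4>2\sigma^2$, and Theorem 2 gives $\widehat v=0$. Minimizers exist, and on $\{v=0\}$ the criterion equals the oracle criterion plus $T$. The two solution sets therefore agree.

(b) Put $\tau=\widehat\Delta_K-\varepsilon$, so that $\tau>2\sigma^2+3\varepsilon$. Since $\tau\le\widehat\Delta_K$, the matrix $c^0$ also solves the oracle version of (6) with $J$ omitted. If $N(C)=j<K$, then (15) with $t=\widehat\Delta_K$ gives
$$F(C)\ge T+\widehat D_K+\tau K+\varepsilon(K-j)\ge F((c^0,0)).$$
Every minimizer of (2) therefore minimizes (6), and has $v=0$ by (a). Equality of the solution sets follows as before. □

**Proof of Corollary 1.** Condition on the signal, and let $Q_n$ be the empirical measure of the points $Y_i-\bar Y$. Almost surely, $Q_n$ converges to the distribution $Q$ of $Y$ in quadratic Wasserstein distance. The map $y\mapsto\min_k\|y-c_k\|$ is 1-Lipschitz, so
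$$\sup_c\big|W(c,Q_n)^{1/2}-W(c,Q)^{1/2}\big|\to0 .$$
In particular, $\widehat D_j\to D_j$ for all $j\le K$.

Consider center matrices that minimize the oracle criterion with $J$ omitted, up to an error $o(1)$. They form a minimizing sequence for its population version. Pass to a subsequence with a constant number $j$ of centers. Then $D_{j-1}>D_j$, where $D_0=\infty$. For (2) this follows from $\Delta_K>0$, and for (6) it follows from $\tau>0$. If some center escaped to infinity along a further subsequence, Fatou's lemma would make the limiting cost at least $D_{j-1}$, a contradiction. Thus the sequence is bounded, and all its limit points are population minimizers.

Applied to $c^0$, this shows that $\varepsilon\to0$. The argument then applies also to the penalized oracle minimizers, since they are within $\varepsilon$ of optimal when $J$ is omitted. Finally $r_s/\lambda\to0$, so Theorem 3 applies with probability tending to one. □

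**Proof of Theorem 4.** Let the $y_i$ consist of $n/(2s)$ copies of each of the points $\pm\rho e_1,\dots,\pm\rho e_s$, where the $e_t$ are the coordinate vectors. We take $a$ small enough that $\lambda\le1$.

Suppose that a partition of these $2s$ points into groups of sizes $N_1,N_2$ separates exactly $h\ge1$ antipodal pairs. Since $N_1,N_2\ge h$, its between-cluster variance is
$$\frac{h\rho^2}{N_1N_2}\le\frac{\rho^2}{2s-h}.$$
If no pair is separated, the between-cluster variance is zero. Thus the optimal partitions are those separating every pair, and all others are worse by at least $\rho^2/\{s(s+1)\}$. We have $\widehat\Delta_2=\rho^2/s$ and $\varepsilon=\sqrt2\lambda\rho$. Choose $\rho$ so large that, for all $\lambda\le1$,
$$\frac{\rho^2}{s(s+1)}>2+4\varepsilon .$$
Then the elbow condition holds, and every oracle minimizer separates all pairs. By symmetry under coordinate reflections, every partition $(\mathcal A_1,\mathcal A_2)$ that separates all pairs belongs to an oracle minimizer.

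Suppose that some minimizer of (2) has $v=0$. Then $(c,0)$ is a minimizer for every oracle minimizer $c$. The subgradient condition at $C_{(s+j)}=0$ requires
$$\frac{\sqrt2}{n}\Big|\sum_{i\in\mathcal A_1}Z_{ij}-\sum_{i\in\mathcal A_2}Z_{ij}\Big|\le\lambda$$
for every such partition and every $j\le q$. Equivalently, $\sqrt2\,U/n\le\lambda$, where
$$U=\max_{j\le q}\ \sum_{t=1}^s\Big|\sum_{i:\,y_i=\rho e_t}Z_{ij}-\sum_{i:\,y_i=-\rho e_t}Z_{ij}\Big| .$$

Khintchine's inequality gives $EU\ge\sqrt{ns/3}$. Also, $U$ is at least the largest absolute value among $q$ independent sums of $n$ signs. For $\log q\le n$, the binomial tail bound from below shows that this maximum has mean at least a constant times $\sqrt{n\log q}$. Hence $EU\ge a'\sqrt{n(s+\log q)}$ for an absolute $a'>0$.

The function $U$ is convex and $\sqrt n$-Lipschitz in the signs. The convex Poincaré inequality [1] therefore gives $\operatorname{Var}(U)\le4n$. For $a\le a'/2$, Chebyshev's inequality bounds the probability of $\sqrt2\,U/n\le\lambda$ by $A/(s+\log q)$. □
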